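\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}
\newcommand{\MSE}{\textup{MSE}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\sep}{\mathrm{sep}}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}

\begin{document}
\title{Optimal Rates of Convergence in Polynomial Time\\ for Almost Every Smooth Graphon}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider estimating the edge probabilities of a graph on $n$ vertices in which $i$ and $j$ are joined with probability $\rho f(x_i,x_j)$. Both the graphon $f$ and the positions $x_i\in[0,1]^d$ are unknown. For $\alpha$-H\"older $f$, the error bound of singular value thresholding is $(n\rho)^{-2\alpha/(2\alpha+d)}$. This is polynomially larger than the minimax rate, and low-degree lower bounds suggest that a gap is unavoidable in the worst case.

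We show that for $\alpha>1$ the gap comes from positions that the graphon fails to tell apart, and that it is absent for almost every graphon. Call $f$ $\beta$-separated if $\|f(x,\cdot)-f(x',\cdot)\|_2\gtrsim|x-x'|^\beta$. For $\beta<\alpha$ we give a polynomial-time estimator with error $O\big((n\rho)^{-1}+(n^2\rho)^{-\alpha/(\alpha+\beta d)}\big)$ at every sparsity level. For $\beta>\alpha$ we prove that low-degree estimators can be forced to have error $(n\rho)^{-1+c}$. Thus $\beta=\alpha$ is the threshold for the gap when $n\rho\le n^{1/d}$, which is no restriction if $d=1$. The $1$-separated graphons form an open, dense and prevalent subset of the H\"older space. On this set our estimator attains the local minimax rate up to a constant factor, in every dimension. For $\alpha>d$, a random perturbation of size $(n\rho)^{-c}$ makes any H\"older graphon estimable in polynomial time at rate $1/(n\rho)$.
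\end{abstract}

\section{Introduction}

A network is usually observed once, and only in part. To predict its missing links, one has to estimate from this observation how likely each pair of vertices is to be connected. The graphon model~\cite{LS} is the standard nonparametric setting for this task. The vertices have hidden positions $x_1,\dots,x_n$, drawn independently from a law $\mu$ on $\X=[0,1]^d$. For a symmetric function $f:\X^2\to[0,1]$, let
\[
M_{ij}=f(x_i,x_j)\quad(i\ne j),\qquad M_{ii}=0 .
\]
Given the positions, we observe independent variables $A_{ij}=A_{ji}\sim\mathrm{Bern}(\rho M_{ij})$, $i<j$, where $\rho\in(0,1]$ is known. The risk of an estimator is $\MSE(\hat M)=n^{-2}\E\|\hat M-M\|_F^2$. Throughout, $\mu$ is unknown and has a density between $1/b$ and $b$, for a fixed $b\ge1$.

The statistical side of the problem is well understood. For $d=1$ and $\alpha\ge1$, the minimax rate over $\alpha$-H\"older graphons is $\log(n\rho)/(n\rho)$~\cite{GLZ,KTV,GLMZ,Xu}. It is attained by a search over all partitions of the vertices.

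Efficient estimators lag behind. Xu~\cite{Xu} proved that universal singular value thresholding (USVT)~\cite{Cha} has error $O((n\rho)^{-2\alpha/(2\alpha+d)})$ when $n\rho\gtrsim\log n$, and asked whether the minimax rate can be reached in polynomial time. Neighborhood smoothing gives $\sqrt{\log n/n}$ in dense graphs~\cite{ZLZ}. Luo and Gao~\cite{LG} showed that low-degree polynomials miss the minimax rate by a polynomial factor; see~\cite{CMSW} for sharper bounds in block models. Spectral thresholding is nearly minimax if only eigenvalue decay is assumed~\cite{CL}. Faster efficient estimators are known for special one-dimensional graphons whose vertices can be sorted, by degree~\cite{CA} or by seriation~\cite{JLS}.

The hard examples are therefore carefully tuned block models, while the easy ones have an order structure. Most graphons are of neither kind, which leads to the question:

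\medskip
\emph{For which graphons can the minimax rate be attained in polynomial time?}
\medskip

Our answer is in terms of the distance between rows, $D_f(x,x')=\|f(x,\cdot)-f(x',\cdot)\|_2$. Suppose that $D_f(x,x')\gtrsim|x-x'|^\beta$. This only asks that distinct positions behave differently. It imposes no monotonicity, low rank or eigenvalue gap. If $\beta<\alpha$, we obtain in polynomial time the error
\[
\frac1{n\rho}+(n^2\rho)^{-\alpha/(\alpha+\beta d)} .
\]
If $\beta>\alpha$, a polynomial gap returns for low-degree estimators. When $\alpha>1$, almost every $\alpha$-H\"older graphon satisfies the condition with $\beta=1$, and the displayed rate is then optimal among all estimators. In this sense the question of~\cite{Xu} has a positive answer for almost every graphon.

The main idea is that a rough clustering of the vertices can be used to improve itself. Suppose that the clusters have latent diameter $h$. Averaging over them approximates $f$ only to accuracy $h$. We show, however, that the averages determine $f$ to accuracy $h^\alpha$, and that this accuracy can be reached without knowing any coordinates. Separation then yields clusters of diameter about $h^{\alpha/\beta}$, which is an improvement exactly when $\beta<\alpha$.

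Several ingredients have precedents. Piecewise polynomial approximation was brought to graphon estimation in~\cite{Xu}. Refining a spectral initializer is standard for block models~\cite{GMZZ}. The rows of a graphon are viewed as a manifold in~\cite{RD}, and local linear structure is exploited in~\cite{RS,Feng}. Our last step is a constrained form of skeleton approximation~\cite{GTZ}. The genericity proof follows the prevalent Whitney embedding theorem~\cite{SYC}. The hardness proof applies the cumulant method of~\cite{SW}, as in~\cite{LG}, to a new construction.

\paragraph*{Notation} We write $\Delta=n\rho$, and $|x|$ is the sup norm on $\R^d$. The norm $\|\cdot\|_2$ of a function refers to Lebesgue measure. Cubes are axis-parallel, and the $k$-grid is the partition of $\X$ into $k^d$ equal cubes. Let $\ell=\lceil\alpha\rceil-1$. The $C^\alpha$ norm controls all derivatives up to order $\ell$ and the $(\alpha-\ell)$-H\"older seminorm of those of order $\ell$. Let $\mathcal H^\alpha$ be the Banach space of symmetric functions with $\|f\|_\alpha=\sup_y\|f(\cdot,y)\|_{C^\alpha}<\infty$. To \emph{clip} is to project each entry onto $[0,1]$.

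\section{Main results}

For two cubes $Q,Q'$, let
\[
\err(Q,Q')=\sup_{y\in Q'}\ \inf_{p}\ \sup_{x\in Q}|f(x,y)-p(x)|,
\]
where $p$ ranges over polynomials of degree at most $\ell$. Let $\mathcal F(\alpha,\beta,L)$ be the class of graphons satisfying the following two conditions.

\begin{condition}[Smoothness]\label{c:smooth}
Each $f(\cdot,y)$ is $L$-Lipschitz. For every $k$ and every cube $Q$ of the $k$-grid,
\[
k^{-d}\sum_{Q'}\big(\err(Q,Q')^2+\err(Q',Q)^2\big)\le L^2k^{-2\alpha},
\]
where the sum is over the cubes of the same grid.
\end{condition}

\begin{condition}[Separation]\label{c:sep}
For all $x,x'\in\X$, we have $|x-x'|^\beta\le L\,D_f(x,x')$.
\end{condition}

For $\alpha>1$, Taylor's theorem shows that every $f\in\mathcal H^\alpha$ satisfies Condition~\ref{c:smooth} with $L=O(\|f\|_\alpha)$. The condition also allows kinks, as in Section~\ref{s:ex}.

Fix $1\le\beta<\alpha$. Put $\gamma=\alpha/\beta$, $q=\binom{\ell+d}{d}$ and $N=d+2\gamma$. Let $J\ge2$ be the least integer with $\gamma^{(J-1)/2}\ge(N+2)(d+2)$. Define the target accuracy and the radii $r_1>\dots>r_J$ by
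\[
\varepsilon^2=\max\{\Delta^{-1},(n\Delta)^{-\gamma/(\gamma+d)}\},\qquad
r_J=\varepsilon^{1/\gamma},\qquad r_j=r_{j+1}^{1/\sqrt\gamma}.
\]
The estimator uses two operations.

\emph{Clustering at radius $r$.} Given points $(y_i)_{i\in V}$ in a Euclidean space, call $y_i$ dense if more than $r^{d+1}|V|$ of the points lie within $r/5$ of it. Choose as centers a maximal set of dense points with pairwise distances at least $r$. Assign each vertex to its nearest center. The resulting classes are called cells. If no point is dense, use a single cell.

\emph{Averaging.} Given a partition $G_1,\dots,G_T$ of a vertex set $V$, put $\pi_t=|G_t|/|V|$, and give $\R^T$ the inner product $\langle u,v\rangle_\pi=\sum_t\pi_tu_tv_t$. Define the profile $\tilde U_i\in\R^T$ of a vertex $i\notin V$, and a symmetric matrix $\hat B$ with rows $\hat B_s$, by
\[
\tilde U_{it}=\frac1{\rho|G_t|}\sum_{j\in G_t}A_{ij},\qquad
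\hat B_{st}=\mathrm{clip}\Big(\frac1{\rho|G_s||G_t|}\sum_{i\in G_s,\,j\in G_t}A_{ij}\Big).
\]

\begin{algorithm}[htb]
\caption{Iterated refinement of a spectral clustering}\label{alg}
\begin{algorithmic}[1]
\STATE Input: $A$ and $\rho$. If $\Delta<3J+3$, output $0$. Otherwise split $[n]$ into three nearly equal parts and run Steps 2--5 for each part. In each run, take disjoint blocks $V_0,\dots,V_J$ of size $m=\lfloor n/(3J+3)\rfloor$ from that part, and let $W$ be the union of the other two parts.
\STATE \emph{Initialization.} In the bipartite graph between $V_1$ and $V_0$, delete all edges at vertices of degree above $2m\rho$. Let $k_0=\lceil\Delta^{1/(d+2)}\rceil$. Take the best rank-$k_0^d$ approximation of the resulting $V_1\times V_0$ matrix and divide it by $\rho$. Cluster its rows at radius $r_1$, in the root-mean-square norm.
\STATE \emph{Refinement.} For $j=1,\dots,J-1$, average over the partition of $V_j$. For $i\in V_{j+1}$, let $y_i$ be a point nearest to $\tilde U_i$ among the candidates
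\[
\mathrm{clip}\Big(\sum_{a=1}^q\lambda_a\hat B_{t_a}\Big),\qquad t_a\in[T],\quad\lambda_a\in\Delta^{-1}\mathbb Z\cap[-\Delta,\Delta].
\]
Cluster these points at radius $r_{j+1}$. When $j=J-1$, partition $W$ in the same way.
\STATE \emph{Projection.} Average over the partition of $V_J$. For each cell $H$ of $W$, choose the span of at most $2^dq$ rows of $\hat B$ that minimizes the sum of squared distances to $(\tilde U_i)_{i\in H}$. Let $\hat U_i$ be the projection of $\tilde U_i$ onto this span.
\STATE \emph{Completion.} For $X\in\R^{W\times T}$, put $\|X\|_W^2=|W|^{-1}\sum_i\|X_i\|_\pi^2$. Find a feasible $\hat\Gamma$ whose value is within $\varepsilon$ of the optimum of
\[
\min_\Gamma\ \|\hat U-\Gamma\hat B\|_W\quad\text{subject to}\quad\Gamma^\top\Gamma\preceq K^2|W|\,\mathrm{diag}(\pi).
\]
\STATE For $i<j$, output $\hat M_{ij}=\hat M_{ji}=\mathrm{clip}((\hat U\hat\Gamma^\top)_{ij})$ from a run with $i,j\in W$. Set $\hat M_{ii}=0$.
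\end{algorithmic}
\end{algorithm}

The constant $K=K(\alpha,d,b)$ comes from Lemma~\ref{l:interp}. Steps 3 and 4 search over polynomially many possibilities, and Step 5 is a convex program over a rescaled spectral norm ball. Hence Algorithm~\ref{alg} runs in polynomial time, with an exponent depending on $\alpha$ and $d$. It does not use $L$.

\begin{theorem}\label{t:main}
Let $1\le\beta<\alpha$. There is $C=C(\alpha,\beta,d,b,L)$ such that for all $n$, all $\rho\in(0,1]$ and all $f\in\mathcal F(\alpha,\beta,L)$, Algorithm~\ref{alg} satisfies
\[
\MSE(\hat M)\le C\Big(\frac1{n\rho}+(n^2\rho)^{-\frac{\alpha}{\alpha+\beta d}}\Big).
\]
\end{theorem}

The bound is $O(1/(n\rho))$ whenever $n\rho\le n^{\alpha/(\beta d)}$. This covers every $\rho$ if $\alpha\ge\beta d$, and in particular if $d=1$. No lower bound on the average degree is assumed.

\subsection{Generic graphon}

Let $\sep(f)=\inf_{x\ne x'}D_f(x,x')/|x-x'|$. Recall that a Borel subset of a Banach space is \emph{prevalent} if there is a compactly supported random element $g$ such that, for every $f$, the sum $f+g$ lies in the set almost surely~\cite{HSY}. This is the usual meaning of ``almost every'' in infinite dimensions.

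\begin{theorem}\label{t:generic}
Let $\alpha>1$.
\begin{enumerate}
\item[(i)] The set $\{f:\sep(f)>0\}$ is open, dense and prevalent in $\mathcal H^\alpha$. For each graphon $f$ in this set, Algorithm~\ref{alg} with $\beta=1$ satisfies
\[
\MSE(\hat M)\le C_f\Big(\frac1{n\rho}+(n^2\rho)^{-\frac{\alpha}{\alpha+d}}\Big),
\]
and $C_f$ can be taken constant on a neighborhood of $f$.
\item[(ii)] Suppose that $\alpha>d$ and fix $\beta\in(1,\alpha/d)$. There are $c>0$ and a random symmetric polynomial $g$ with $|g|\le1$, depending only on $\alpha,\beta,d$, with the following property. Let $\|f\|_\alpha\le L$, $\frac14\le f\le\frac34$ and $(n\rho)^{-c}\le\sigma\le\frac14$. If the graph is drawn from $f+\sigma g$, then Algorithm~\ref{alg} satisfies
\[
\E_g\,\MSE(\hat M)\le\frac{C(\alpha,\beta,d,b,L)}{n\rho}.
\]
\end{enumerate}
\end{theorem}

Part (ii) assumes no separation, and its bound does not deteriorate as $\sigma$ decreases. The perturbation $g$ has rank at most $2d$, so it leaves the rate of eigenvalue decay unchanged. That decay is what determines the USVT bound of~\cite{Xu}.

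\subsection{Comparison to minimax optimal rates}

The rate in Theorem~\ref{t:generic}(i) cannot be improved, even locally and with unlimited computation.

\begin{theorem}\label{t:lower}
Let $\mu$ be uniform and $\alpha>1$. Let $f_0\in\mathcal H^\alpha$ satisfy $0<f_0<1$ and $\sep(f_0)>0$. For each $\delta>0$ there is $c>0$ such that, for $n\ge2$ and $n\rho\ge1$,
\[
\inf_{\hat M}\ \sup_{\|f-f_0\|_\alpha\le\delta}\MSE(\hat M)\ge c\Big(\frac1{n\rho}+(n^2\rho)^{-\frac{\alpha}{\alpha+d}}\Big),
\]
where the supremum is over graphons. The first term is a lower bound even if $f=f_0$ is known.
\end{theorem}

The proof is a standard testing argument, given in the appendix. Since $|x-x'|\le1$, separation with exponent $1$ implies separation with every $\beta\ge1$. Hence, for large $L$, Theorem~\ref{t:main} is minimax optimal over $\mathcal F(\alpha,\beta,L)$ whenever $\beta=1$ or $n\rho\le n^{\alpha/(\beta d)}$. In particular, the factor $\log(n\rho)$ in the worst-case minimax rate is also absent for almost every graphon.

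\subsection{The threshold $\beta=\alpha$}

We next show that the assumption $\beta<\alpha$ reflects a real obstruction. An estimator has degree $D$ if each of its entries is a polynomial of degree at most $D$ in $A$.

\begin{theorem}\label{t:hard}
Let $\mu$ be uniform and $1<\alpha<\beta$. There are $L,c>0$ with the following property. For all sufficiently large $n\rho$, there is $f\in\mathcal F(\alpha,\beta,L)$ with $\|f\|_\alpha\le L$ such that every estimator of degree at most $(n\rho)^c$ satisfies
\[
\MSE(\hat M)\ge(n\rho)^{-1+c}.
\]
The coefficients of the estimator may depend on $f$.
\end{theorem}

Suppose that $n\rho\le n^{1/d}$. Least squares with about $(n\rho)^{d/2}$ blocks then has error $O(\log(n\rho)/(n\rho))$ on all Lipschitz graphons~\cite{KTV,GLMZ}. So there is no computational gap for $\beta<\alpha$, and there is a polynomial low-degree gap for $\beta>\alpha$. As usual, a bound for degrees above $\log n$ is evidence of hardness for polynomial-time algorithms, and not a proof of it.

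\section{Proofs}

\subsection{Proof of Theorem~\ref{t:main}}

Constants $c,C$ depend only on $\alpha,\beta,d,b,L$. We may assume that $\Delta$ exceeds a large constant, since $\MSE\le1$. Because $\Delta\le n$, each $r\in\{r_1,\dots,r_J\}$ satisfies
\begin{equation}\label{e:r}
\Delta^{-1/2}\le r\le\Delta^{-2c_*},\qquad \frac1\Delta\le r^{2\gamma},\qquad \frac{r^{-2d}}{n^2}\le\frac{r^{-2d}}{n\Delta}\le r^{2\gamma},
\end{equation}
where $c_*=c_*(\alpha,\beta,d)>0$.

Call a vertex set $V$ \emph{regular} if every cube $Q\subset\X$ of side at least $r_J/\log\Delta$ contains between $c_0|V|\mathrm{vol}(Q)$ and $c_0^{-1}|V|\mathrm{vol}(Q)$ of its positions. For a suitable $c_0=c_0(d,b)$, the sets $V_0,\dots,V_J,W$ are all regular with probability at least $1-1/\Delta$. To see this, apply Chernoff's bound to a grid of mesh about $r_J/(4\log\Delta)$. It has at most $\Delta^C$ cubes, and by \eqref{e:r} each has expected count at least $\Delta^c$. From now on we condition on such positions.

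Call a partition of $V$ \emph{$r$-accurate} if the following hold.
\begin{itemize}
\item Every cell has at least $cr^d|V|$ vertices. In particular $T\le Cr^{-d}$.
\item Each cell $t$ has an anchor $z_t\in\X$, and all but $r^N|V|$ vertices lie within $Cr^{1/\beta}$ of the anchor of their cell. These vertices are called \emph{good}.
\end{itemize}
The constants here may change from round to round, as $J$ is fixed. The first lemma converts estimates of rows into an accurate partition.

\begin{lemma}\label{l:cluster}
Let $V$ be regular and $r\in\{r_1,\dots,r_J\}$. Let $U$ be a map from $\X$ to a Euclidean space such that
\begin{equation}\label{e:emb}
\|U(x)-U(x')\|\le L|x-x'|,\qquad D_f(x,x')\le C\big(\|U(x)-U(x')\|+r\big).
\end{equation}
If $\|y_i-U(x_i)\|\le r/20$ for all but $r^N|V|$ vertices, then clustering at radius $r$ is $r$-accurate.
\end{lemma}

\begin{proof}
Let $V'$ be the set of vertices satisfying the error bound. If $i,j\in V'$ and $|x_i-x_j|\le r/(10L)$, then $\|y_i-y_j\|\le r/5$. By regularity, each $i\in V'$ has at least $cr^d|V|$ such neighbors $j$. In particular $y_i$ is dense.

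Since $N>d+1$, each center is within $r/5$ of some $y_i$ with $i\in V'$. Take $x_i$ as its anchor. The neighbors of $i$ are within $2r/5$ of this center, so they belong to its cell. This gives the bound on cell sizes.

By maximality, each $y_j$ with $j\in V'$ is within $r$ of its center. If $z_t$ is the corresponding anchor, then $\|U(x_j)-U(z_t)\|\le2r$. Thus $D_f(x_j,z_t)\le Cr$, and Condition~\ref{c:sep} gives $|x_j-z_t|\le Cr^{1/\beta}$.
\end{proof}

\begin{remark}\label{r:weak}
This is the only use of Condition~\ref{c:sep}. By \eqref{e:r}, it is needed only for pairs with $D_f(x,x')\le\Delta^{-c_*}$.
\end{remark}

For a partition $G_1,\dots,G_T$ of a block $V$, define the noiseless averages
\[
U_t(x)=\frac1{|G_t|}\sum_{j\in G_t}f(x,x_j),\qquad B_{st}=\frac1{|G_s|}\sum_{i\in G_s}U_t(x_i).
\]
The next lemma is the key step. It shows that an $r$-accurate partition carries information at the finer accuracy $r^\gamma$.

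\begin{lemma}\label{l:interp}
Suppose that the partition of $V$ is $r$-accurate, where $r\in\{r_1,\dots,r_J\}$. There is a grid of mesh $h\asymp r^{1/\beta}$, with $h$ more than twice the radius $Cr^{1/\beta}$ in the definition of accuracy, such that the following hold.
\begin{enumerate}
\item[(a)] For each cube $Q$ of the grid there are cells $t_1,\dots,t_q$ such that every $x\in Q$ satisfies
\[
\Big\|U(x)-\sum_{a=1}^q\lambda_a(x)B_{t_a}\Big\|_\pi\le Cr^\gamma
\]
for some coefficients with $\sum_a|\lambda_a(x)|\le C$.
\item[(b)] There is a matrix $\Gamma^*$, feasible in Step 5 for a constant $K=K(\alpha,d,b)$, such that
\[
\|U-\Gamma^*B\|_W\le Cr^\gamma,\qquad |W|^{-1}\|F-\Gamma^*U^\top\|_F\le Cr^\gamma .
\]
Here $U$ is the matrix with rows $U(x_i)$, $i\in W$, and $F=(f(x_i,x_j))_{i,j\in W}$.
\item[(c)] For all $y,y'\in\X$, we have $D_f(y,y')\le K\|U(y)-U(y')\|_\pi+Cr^\gamma$.
\end{enumerate}
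\end{lemma}

\begin{proof}
Fix $q$ nodes in the open unit cube at which interpolation by polynomials of degree at most $\ell$ is uniquely solvable. By continuity of matrix inversion, there are $\delta\in(0,1)$ and $C_1$, depending only on $\alpha,d$, with the following properties. The balls of radius $2\delta$ around the nodes are disjoint and lie inside the open cube. If $\nu_1,\dots,\nu_q$ are any probability measures on these balls, then each $x$ in the cube has coefficients with $\sum_a|\lambda_a(x)|\le C_1$ and
\begin{equation}\label{e:poly}
p(x)=\sum_a\lambda_a(x)\int p\,d\nu_a\qquad\text{whenever }\deg p\le\ell .
\end{equation}

Choose $h\asymp r^{1/\beta}$, with $1/h$ an integer, so that the accuracy radius is at most $\delta h/2$. Rescale the nodes into each cube $Q$ of the grid. Let $\mathcal T_{Q,a}$ be the set of cells whose anchor is within $\delta h$ of the $a$th node of $Q$. These sets are disjoint. The cells of $\mathcal T_{Q,a}$ contain every good vertex within $\delta h/2$ of the node, so
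\begin{equation}\label{e:mass}
\sum_{t\in\mathcal T_{Q,a}}\pi_t\ge c_0(\delta h)^d-r^N\ge\tfrac12c_0(\delta h)^d .
\end{equation}

Choose any probability weights $w_t$ on each $\mathcal T_{Q,a}$. Let $\nu_a$ be the law of the position obtained by drawing a cell from these weights and then a uniform good vertex of that cell. This law is supported within $2\delta h$ of the node, so \eqref{e:poly} applies on $Q$. For $x\in Q$, put $\Gamma_t(x)=\lambda_a(x)w_t$ if $t\in\mathcal T_{Q,a}$, and $\Gamma_t(x)=0$ for all other $t$.

At most a fraction $Cr^{N-d}\le Cr^\gamma$ of any cell is not good. Applying \eqref{e:poly} to the best polynomial approximation of $f(\cdot,y)$ on $Q$, we therefore get
\begin{equation}\label{e:key}
\Big|f(x,y)-\sum_t\Gamma_t(x)U_t(y)\Big|\le C\big(\err(Q,Q')+r^\gamma\big),\qquad x\in Q,\ y\in Q'.
\end{equation}
Fix either variable and take the root mean square in the other, with respect to Lebesgue measure or the empirical measure of a regular set. By Condition~\ref{c:smooth}, the result is at most $C(h^\alpha+r^\gamma)\le Cr^\gamma$. In particular, averaging over the positions $y$ in each cell and using Jensen's inequality gives
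\begin{equation}\label{e:key2}
\Big\|U(x)-\sum_t\Gamma_t(x)B_t\Big\|_\pi\le Cr^\gamma .
\end{equation}
Taking each set of weights to be a point mass proves (a).

Now take $w_t$ proportional to $\pi_t$. By Jensen's inequality and \eqref{e:mass}, for $v\in\R^T$ and $x\in Q$,
\[
\Big(\sum_t\Gamma_t(x)v_t\Big)^2\le\frac{2C_1^2}{c_0(\delta h)^d}\sum_a\sum_{t\in\mathcal T_{Q,a}}\pi_tv_t^2 .
\]
The mean of the left side, over $\X$ or over the positions of $W$, is thus at most $K^2\|v\|_\pi^2$ with $K^2=2C_1^2/(c_0^2\delta^d)$. Hence $\Gamma^*=(\Gamma_t(x_i))_{i\in W,\,t\le T}$ is feasible, and (b) follows from \eqref{e:key} and \eqref{e:key2}. For (c), take $v=U(y)-U(y')$ and use \eqref{e:key} at $y$ and at $y'$.
\end{proof}

We now analyze the steps of the algorithm in order.

\begin{lemma}\label{l:init}
With probability at least $1-C/\Delta$, the partition of $V_1$ is $r_1$-accurate.
\end{lemma}

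\begin{proof}
We use the following consequence of~\cite[Theorem 1.1]{LLV}. Let a graph on $n'$ vertices have independent edges of probability at most $\rho$. With probability at least $1-1/n'$, whenever deleting the edges at some set of at most $10/\rho$ vertices leaves maximum degree at most $n'\rho$, the new adjacency matrix is within $C\sqrt{n'\rho}$ of the original expectation in spectral norm.

Here $n'=2m$, and a vertex has degree above $2m\rho$ with probability at most $e^{-m\rho/3}$. By Markov's inequality, there are at most $10/\rho$ such vertices with probability at least $1-1/\Delta$. Let $Y$ be the trimmed matrix divided by $\rho$, and let $M'$ be the $V_1\times V_0$ block of $M$. It follows that $\|Y-M'\|\le C\sqrt{m/\rho}$ with probability at least $1-C/\Delta$.

Rounding positions to the $k_0$-grid gives a matrix $P$ of rank at most $k_0^d$ with $\|M'-P\|_F\le Lm/k_0$. The best rank-$k_0^d$ approximation $\hat Y$ satisfies $\|\hat Y-P\|_F^2\le2\langle Y-P,\hat Y-P\rangle$. Therefore
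\[
\|\hat Y-P\|_F\le2\sqrt{2k_0^d}\,\|Y-M'\|+2\|M'-P\|_F,
\]
and so $m^{-2}\|\hat Y-M'\|_F^2\le C\Delta^{-2/(d+2)}$. The choice of $J$ gives $r_1^{N+2}\ge\Delta^{-1/(d+2)}$. Hence at most $r_1^Nm$ rows have root-mean-square error above $r_1/20$.

Apply Lemma~\ref{l:cluster} to $U(x)=(f(x,x_j))_{j\in V_0}$. The second bound in \eqref{e:emb} holds because $f(x,\cdot)-f(x',\cdot)$ is $2L$-Lipschitz and every cube of side $r_1$ contains at least $c_0r_1^dm$ positions of $V_0$.
\end{proof}

\begin{lemma}\label{l:refine}
Condition on an $r_j$-accurate partition of $V_j$, where $1\le j<J$. With probability at least $1-C/\Delta$, the partition of $V_{j+1}$ is $r_{j+1}$-accurate. If $j=J-1$, the same holds for $W$.
\end{lemma}

\begin{proof}
Write $r=r_j$. The partition of $V_j$ uses neither the edges inside $V_j$ nor those from $V_j$ to the new vertices. By \eqref{e:r}, we have $\rho|G_s||G_t|\ge cr^{-2\gamma}$. The zero diagonal of $A$ causes a bias of at most $1/|G_s|\le Cr^\gamma$. Thus
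\begin{equation}\label{e:B}
\E(\hat B_{st}-B_{st})^2\le Cr^{2\gamma},
\end{equation}
and Bernstein's inequality gives $\max_{s,t}|\hat B_{st}-B_{st}|\le Cr^\gamma\sqrt{\log\Delta}$ with probability at least $1-1/\Delta$. Condition on such a $\hat B$. By Lemma~\ref{l:interp}(a), each new vertex $i$ has a candidate $v^*$ with $\|v^*-U(x_i)\|_\pi\le Cr^\gamma\sqrt{\log\Delta}$.

Put $Z_i=\tilde U_i-U(x_i)$, and let $t(l)$ be the cell of $l\in V_j$. For $v\in\R^T$,
\begin{equation}\label{e:Z}
\langle Z_i,v\rangle_\pi=\frac1{m\rho}\sum_{l\in V_j}(A_{il}-\rho M_{il})\,v_{t(l)} .
\end{equation}
This sum has variance at most $C\|v\|_\pi^2/\Delta$, and its terms are bounded by $C\|v\|_\infty/\Delta$. There are at most $\Delta^C$ candidates, all in $[0,1]^T$. By Bernstein's inequality, with probability at least $1-\Delta^{-N-1}$, every candidate $v$ satisfies
\[
\langle Z_i,v-v^*\rangle_\pi\le C\|v-v^*\|_\pi\sqrt{\frac{\log\Delta}\Delta}+C\frac{\log\Delta}\Delta .
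\]
The definition of $y_i$ gives $\|y_i-v^*\|_\pi^2\le2\langle\tilde U_i-v^*,y_i-v^*\rangle_\pi$. Combining these bounds with \eqref{e:r},
\[
\|y_i-U(x_i)\|_\pi\le Cr^\gamma\sqrt{\log\Delta}\le r^{\sqrt\gamma}/20=r_{j+1}/20 .
\]
By Markov's inequality, with probability at least $1-1/\Delta$ this fails for at most a fraction $\Delta^{-N}\le r_{j+1}^N$ of the new vertices. Lemma~\ref{l:interp}(c) and the Lipschitz property give \eqref{e:emb} at radius $r_{j+1}$, so Lemma~\ref{l:cluster} applies.
\end{proof}

Choosing a candidate for each vertex separately costs a logarithm. Step 4 removes it by making one choice for a whole cell.

\begin{lemma}\label{l:proj}
Condition on $r_J$-accurate partitions of $V_J$ and $W$. Then $\E\|\hat U-U\|_W^2\le C\varepsilon^2$.
\end{lemma}

\begin{proof}
Write $r=r_J$, so that $r^\gamma=\varepsilon$, and use the same accuracy constants for both partitions. The edges inside $V_J$ and those between $W$ and $V_J$ have not yet been used. Hence \eqref{e:B} and \eqref{e:Z} hold with $j=J$. The vectors $Z_i$, $i\in W$, are independent of each other and of $\hat B$.

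The good vertices of a cell $H$ of $W$ lie in at most $2^d$ cubes of the grid of Lemma~\ref{l:interp}. Let $S^*$ be the span of the rows of $\hat B$ that part (a) assigns to these cubes. Put $v_i=\sum_a\lambda_a(x_i)\hat B_{t_a}\in S^*$ for good $i\in H$, and $v_i=0$ otherwise. By (a) and \eqref{e:B},
\begin{equation}\label{e:approx}
\frac1{|W|}\sum_{i\in W}\E\|v_i-U(x_i)\|_\pi^2\le Cr^{2\gamma}+r^N\le C\varepsilon^2 .
\end{equation}
Let $\hat S$ be the span chosen for $H$, and let $\Pi$ be the projection onto $\hat S+S^*$. The least squares inequality used in Lemma~\ref{l:refine}, now summed over $H$, gives
\begin{equation}\label{e:ls}
\sum_{i\in H}\|\hat U_i-v_i\|_\pi^2\le8\sum_{i\in H}\|U(x_i)-v_i\|_\pi^2+8\sum_{i\in H}\|\Pi Z_i\|_\pi^2 .
\end{equation}

Condition on $\hat B$. Choose an orthonormal basis of $S+S^*$ for every admissible span $S$, and let $\mathcal E$ be the union of these bases. Then $|\mathcal E|\le\Delta^C$. The last sum in \eqref{e:ls} is at most $C\max_{e\in\mathcal E}X_e$, where $X_e=\sum_{i\in H}\langle Z_i,e\rangle_\pi^2$.

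A unit vector satisfies $\|e\|_\infty\le Cr^{-d/2}$. Put $\nu=|H|/\Delta$ and $\omega=\Delta^{-1}+r^{-d}\Delta^{-2}$. For fixed $p\ge2$, Rosenthal's inequality applied to \eqref{e:Z} gives $\E|\langle Z_i,e\rangle_\pi|^{2p}\le C_p\Delta^{-1}\omega^{p-1}$. Applying it again to the sum over $i$ gives
\[
\big(\E|X_e-\E X_e|^p\big)^{1/p}\le C_p\big(\sqrt{\nu\omega}+\nu^{1/p}\omega^{1-1/p}\big)\le C_p'\big(\sqrt{\nu\omega}+\omega\big).
\]
By \eqref{e:r}, we may fix $p$ so large that $|\mathcal E|^{2/p}\le\min(r^{-d},\Delta)$. Since $\E X_e\le C\nu$,
\[
\E\max_eX_e\le C\nu+C|\mathcal E|^{1/p}\big(\sqrt{\nu\omega}+\omega\big)\le C\big(\nu+|\mathcal E|^{2/p}\omega\big)\le C\,\frac{|H|+r^{-d}}\Delta .
\]
Sum over the at most $Cr^{-d}$ cells and divide by $|W|$. The result is at most $C(\Delta^{-1}+r^{-2d}/(n\Delta))\le C\varepsilon^2$. Together with \eqref{e:approx} and \eqref{e:ls}, this proves the lemma.
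\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
By Lemmas~\ref{l:init} and~\ref{l:refine}, the hypothesis of Lemma~\ref{l:proj} fails with probability at most $C/\Delta$. This event contributes at most $C/\Delta$ to the risk. Condition on partitions for which the hypothesis holds.

For feasible $\Gamma$ and any $X\in\R^{W\times T}$, the constraint in Step 5 gives
\[
|W|^{-1}\|X\Gamma^\top\|_F\le K\|X\|_W,\qquad
\|\Gamma(\hat B-B)\|_W^2\le K^2\sum_{s,t}\pi_s\pi_t(\hat B_{st}-B_{st})^2 .
\]
Let $\eta=\|\hat U-\Gamma^*\hat B\|_W$. Lemma~\ref{l:interp}(b), Lemma~\ref{l:proj} and \eqref{e:B} show that $\E\eta^2\le C\varepsilon^2$. The choice of $\hat\Gamma$ gives $\|\hat\Gamma\hat B-U\|_W\le\eta+\varepsilon+\|\hat U-U\|_W$. Since $\hat B$ is symmetric,
\[
\hat U\hat\Gamma^\top-F=(\hat U-\Gamma^*\hat B)\hat\Gamma^\top+\Gamma^*(\hat\Gamma\hat B-U)^\top+(\Gamma^*U^\top-F).
\]
Each of the three terms has expected squared Frobenius norm at most $C|W|^2\varepsilon^2$. Clipping does not increase the error, and every pair of vertices lies in $W$ in at least one of the three runs. Hence $\MSE(\hat M)\le C\varepsilon^2$.
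\end{proof}

\subsection{Proof of Theorem~\ref{t:generic}}

Since $|\sep(f)-\sep(f')|\le C\|f-f'\|_\alpha$, the set $\{\sep>0\}$ is open. The risk bound in (i), with a locally uniform constant, then follows from Theorem~\ref{t:main}.

Let $\psi=(\psi_1,\dots,\psi_p)$ be orthonormal polynomials in $L^2(\X)$ that are orthogonal to all linear functions. Let $G\in\R^{p\times d}$ have independent entries, uniform on $[-c_p,c_p]$, and put
\[
g(x,y)=\langle\psi(y),Gx\rangle+\langle\psi(x),Gy\rangle .
\]
Choose $c_p>0$ so that $|g|\le1$. Let $\|f\|_\alpha\le L$ and $0<\sigma\le1$, and put $\Psi(x)=\int f(x,y)\psi(y)\,dy$. Then $\int(f+\sigma g)(x,y)\psi(y)\,dy=\Psi(x)+\sigma Gx$. By Bessel's inequality,
\[
\sep(f+\sigma g)\ge\min_{x,x'\in\X,\ |u|=1}\Big\|\Big(\int_0^1\nabla\Psi\big(x'+s(x-x')\big)\,ds+\sigma G\Big)u\Big\|,
\]
where the norm is Euclidean.

The vector on the right is H\"older continuous in $(x,x',u)$, with exponent $a=\min(1,\alpha-1)$ and a bounded constant. So for $t\in(0,1)$ there is a deterministic net of at most $Ct^{-3d/a}$ triples that approximates the minimum within $t$. For a fixed triple, the $p$ coordinates of $\sigma Gu$ are independent, with densities at most $C/\sigma$. A union bound gives
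\begin{equation}\label{e:small}
\mathbb P\{\sep(f+\sigma g)\le t\}\le C\,t^{-3d/a}(t/\sigma)^p,\qquad C=C(\alpha,d,L,p).
\end{equation}
Taking $p>3d/a$ and $t\to0$ shows that $\sep(f+\sigma g)>0$ almost surely. This proves prevalence. It also proves density, because $\sigma$ may be arbitrarily small.

For (ii), let $c=c_*(\beta-1)/(2\beta)$ and $t=\Delta^{-2c}$, and take $p\ge6d/a+1/c$. By \eqref{e:small}, we have $\sep(f+\sigma g)>t$ with probability at least $1-C/\Delta$. On this event, any pair with $D:=D_{f+\sigma g}(x,x')\le\Delta^{-c_*}$ satisfies
\[
|x-x'|^\beta\le D^\beta\Delta^{2c\beta}\le D .
\]
By Remark~\ref{r:weak}, Theorem~\ref{t:main} applies with a constant independent of $\sigma$ and $g$. Its bound is $C/\Delta$, because $\alpha>\beta d$. The complementary event contributes at most $C/\Delta$. \qed

\subsection{Proof of Theorem~\ref{t:hard}}

We first build a separated graphon that is nearly flat on many small cubes. We then hide a block model inside those cubes.

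\emph{A smooth staircase.} Fix $\theta>1$ with $\alpha\theta<\beta$, and put $w_j=2^{-\theta j}$. Choose $j_0$ with $\sum_{j\ge j_0}2^jw_j\le1/4$. Let $S$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Define
\[
u(t)=\sum_{j\ge j_0}2^{-\beta j}\sum_{i=0}^{2^j-1}S\Big(\frac{t-i2^{-j}}{w_j}\Big),\qquad t\in[0,1].
\]
The $j$th term has $C^\alpha$ norm at most $C2^{-\beta j}(2^j+w_j^{-\alpha})$, so $u\in C^\alpha$. Every interval of length $s$ contains a dyadic interval of length $2^{-j}\ge cs$ with $j\ge j_0$. Hence $|u(t)-u(t')|\ge c|t-t'|^\beta$.

For a small constant $\epsilon>0$, set
\[
a=\Delta^{-1/2-\epsilon},\qquad k=\lceil\Delta^{4\epsilon}\rceil,\qquad\lambda=ka,
\]
and choose $h=2^{-j_*}$ with $h^\beta\asymp a$. Call a dyadic interval of length $h$ \emph{flat} if its interior avoids $[i2^{-j},i2^{-j}+w_j]$ for all $i$ and all $j_0\le j<j_*$.

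Half of the intervals begin at an odd multiple of $h$. Such an interval is flat unless its left endpoint lies in some $(i2^{-j},i2^{-j}+w_j]$ with $j_0\le j<j_*$. There are at most $\sum_j2^jw_j/h\le1/(4h)$ such endpoints. So at least a quarter of the intervals are flat. On a flat interval, $u$ varies by at most
\[
\sum_{j\ge j_*}2^{j-j_*}2^{-\beta j}\le Ca .
\]

\emph{The graphon.} A flat cube is a product of $d$ flat intervals. Cut each flat cube into $k$ equal slabs along the first coordinate, and let $z(x)\in[k]$ be the index of the slab containing $x$. On each slab, let $\varphi$ be a rescaled copy of a fixed nonzero smooth bump with values in $[0,1]$ and support in the interior. Let $\varphi=0$ outside the flat cubes. With $u$ applied coordinatewise, define
\[
f(x,y)=\tfrac12+c_1\langle u(x),u(y)\rangle+\lambda\,\varphi(x)\varphi(y)\mathbf 1\{z(x)=z(y)\}.
\]
The last term has $\mathcal H^\alpha$ norm at most $C\lambda(k/h)^\alpha\le Ck^{1+\alpha}a^{1-\alpha/\beta}$. Since $\alpha<\beta$, this is bounded if $\epsilon$ is small. For small $c_1>0$ and large $\Delta$, we have $\frac14\le f\le\frac34$.

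The last term vanishes for $y$ in the fixed cube $[0,w_{j_0}]^d$. The coordinates of $u(y)$ are linearly independent functions on that cube. Therefore $D_f(x,x')\ge c|u(x)-u(x')|\ge c|x-x'|^\beta$, and $f$ lies in the required class.

\emph{The low-degree bound.} For each vertex in a flat cube, condition on that cube. For every other vertex, condition on its position. The positions remain independent, and
\[
M_{ij}=\text{constant}+\xi_{ij}+\eta_{ij},\qquad|\xi_{ij}|\le\lambda\mathbf 1\{z_i=z_j\},\qquad|\eta_{ij}|\le C\lambda/k .
\]
Here $\xi_{ij}$ is the last term of $f$, and both $\xi_{ij}$ and $\eta_{ij}$ are functions of $(x_i,x_j)$. The $z_i$ are independent and uniform on $[k]$, with dummy values for vertices outside flat cubes. With probability at least $16^{-d}$, vertices $1$ and $2$ both lie in flat cubes. In that case $\mathrm{Var}(\xi_{12})\ge c\lambda^2/k=cka^2$, and hence $\mathrm{Var}(M_{12})\ge cka^2$.

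We use the bound of Schramm and Wein~\cite{SW} for binary observations; see also~\cite[Proposition 1]{LG}. Suppose that, given random $X_e\in[\tau_0,\tau_1]$, the observations are independent $\mathrm{Bern}(X_e)$. Then every degree-$D$ estimator of a function $Y$ of $X$ has mean squared error at least
\begin{equation}\label{e:SW}
\mathrm{Var}(Y)-\sum_{1\le|H|\le D}\frac{\kappa\big(Y,(X_e)_{e\in H}\big)^2}{(\tau_0(1-\tau_1))^{|H|}},
\end{equation}
where $H$ ranges over sets of coordinates and $\kappa$ is the joint cumulant. Take $Y=M_{12}$ and $X_e=\rho M_e$, so that $\tau_0(1-\tau_1)\ge\rho/16$.

Let $H$ have $l$ edges. Add one copy of $\{1,2\}$ to get a multigraph with $l+1$ edges and $v$ vertices. By independence, the cumulant vanishes unless this multigraph is connected. Assume that it is, so that $v\le l+2$.

Expand the cumulant of the $M_e$ by multilinearity into $2^{l+1}$ terms, according to the set $I$ of edges on which $\xi$ is chosen. Expand each term by the moment--cumulant formula, whose coefficients have absolute sum at most $(l+1)^{l+1}$. Let $\mathrm{rk}(I)$ be the number of edges in a spanning forest of $I$. The labels agree along all edges of $I$ with probability $k^{-\mathrm{rk}(I)}$. The function $\mathrm{rk}$ is subadditive, and connectivity gives $\mathrm{rk}(I)+(l+1-|I|)\ge v-1$. So every product of moments is at most
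\[
\lambda^{|I|}k^{-\mathrm{rk}(I)}(C\lambda/k)^{l+1-|I|}\le(C\lambda)^{l+1}k^{-(v-1)}
\]
in absolute value. Thus $|\kappa(M_{12},(M_e)_{e\in H})|\le(CD\lambda)^{l+1}k^{-(v-1)}$.

There are at most $n^{v-2}v^{2l}$ sets $H$ with given $l$ and $v$. The sum in \eqref{e:SW} is therefore at most
\[
a^2\sum_{l=1}^D\sum_{v=2}^{l+2}(CD)^{6l}(\Delta a^2)^{v-2}(\rho\lambda^2)^{l-v+2}.
\]
For small $\epsilon$, both $\Delta a^2$ and $\rho\lambda^2$ are at most $\Delta^{-2\epsilon}$. If $D\le\Delta^{\epsilon/6}$, the display is at most $a^2$ for large $\Delta$. The conditional error for $M_{12}$ is then at least $cka^2\ge c\Delta^{-1+2\epsilon}$. Averaging over the conditioning and over all pairs proves the theorem, with exponent $\epsilon/6$. \qed

\section{Examples}\label{s:ex}

\subsection{Translation invariant graphon}
The proof of Theorem~\ref{t:main} is unchanged if $|x-x'|$ denotes distance on the torus. Let $f(x,y)=h(x-y)$ with $h$ even and periodic, and suppose that the Fourier coefficients of $h$ at the $d$ unit frequencies are nonzero. Pairing $f(x,\cdot)$ with these characters gives Condition~\ref{c:sep} with $\beta=1$. Under the uniform law all vertices have the same expected degree, so sorting by degree is of no use.

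After rescaling, the translation invariant example of~\cite{Xu} is twice the distance on $\R/\mathbb Z$. Each row is piecewise linear with two kinks. In the sum of Condition~\ref{c:smooth}, only $O(1)$ terms are nonzero, and each is $O(k^{-2})$. The condition therefore holds with $\alpha=3/2$. Theorem~\ref{t:main} gives the rate $1/(n\rho)$, whereas the USVT bound for this graphon is $(n\rho)^{-3/4}$.

\subsection{Analytic graphon}
Let $f$ be analytic on a neighborhood of $\X^2$, and suppose only that distinct positions have distinct rows. Then $D_f^2$ is analytic and vanishes in $\X^2$ only on the diagonal. The {\L}ojasiewicz inequality~\cite{BM} bounds it below by a constant times a power of $|x-x'|$, so Condition~\ref{c:sep} holds for some finite $\beta$. Taking $\alpha>\beta d$ in Theorem~\ref{t:main} gives $\MSE\le C_f/(n\rho)$ in every dimension. This removes the factor $\log^d(n\rho)$ from the bound of~\cite{Xu} for such graphons.

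\section{Conclusions and future work}

For smoothness $\alpha>1$, the local minimax rate is attainable in polynomial time around almost every graphon. When $n\rho\le n^{1/d}$, the computational gap is absent for separation exponents below $\alpha$, and it is present for low-degree estimators above $\alpha$.

Several questions remain open. We do not treat the boundary case $\beta=\alpha$, which contains the graphon $\min(x,y)$ with $\alpha=\beta=3/2$. For $\beta>\alpha$, we have not determined the exact efficient rate. For $\beta>1$ and $n\rho\gg n^{\alpha/(\beta d)}$, the second term in Theorem~\ref{t:main} may be improvable. It would also be useful to cover $\alpha\le1$, to drop the density assumption on $\mu$, and to replace the exhaustive searches in Algorithm~\ref{alg} by a faster method that adapts to $\alpha$, $\beta$ and $d$.

\appendix
\section{Proof of Theorem~\ref{t:lower}}

We use the standard two-point bound. Suppose that a fair coin selects one of two laws with Kullback--Leibler divergence at most $\kappa$, and that the two target vectors are at squared distance $w$. Then every estimator has average squared error at least $we^{-\kappa}/8$. For $s,s'$ bounded away from $0$ and $1$, the divergence between $\mathrm{Bern}(\rho s)$ and $\mathrm{Bern}(\rho s')$ is at most $C\rho(s-s')^2$.

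\emph{First term.} Let $f=f_0$ and $k=\lceil\sqrt\Delta\rceil$. Cut $\X$ into $2k$ equal slabs, and pair consecutive slabs by translation. Each $x$ then has a partner $x'$ at distance $1/(2k)$. To estimate row $i$, reveal all other positions and the unordered pair $\{x_i,x_i'\}$. The two possibilities are equally likely, and their divergence is at most $Cn\rho/k^2\le C$. The expected squared distance between the two rows is at least $(n-1)\sep(f_0)^2/(2k)^2$. Summing over $i$ gives $\MSE\ge c/\Delta$.

\emph{Second term.} Let $k=\lceil(n\Delta)^{1/(2\alpha+2d)}\rceil$, so that $k^d\le Cn$. For each cube $Q$ of the $k$-grid, let $\varphi_Q$ be a rescaled copy of a fixed smooth bump supported inside $Q$. For independent uniform signs $\omega_{QQ'}=\omega_{Q'Q}$, put
\[
f(x,y)=f_0(x,y)+c\,k^{-\alpha}\sum_{Q,Q'}\omega_{QQ'}\varphi_Q(x)\varphi_{Q'}(y).
\]
For small $c$, this graphon lies in the given ball and is bounded away from $0$ and $1$.

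Fix $Q,Q'$, and reveal the positions and all other signs. Let $w=\sum_{i\ne j}\varphi_Q(x_i)^2\varphi_{Q'}(x_j)^2$. Then $\E w\asymp n^2k^{-2d}$, and $\E w^2\le C(\E w)^2$ because $k^d\le Cn$. Apply the two-point bound, and then Jensen's inequality under the law weighted by $w$. The expected error on pairs in $Q\times Q'$ is at least
\[
ck^{-2\alpha}\,\E\big[we^{-C\rho k^{-2\alpha}w}\big]
\ge ck^{-2\alpha}\,\E w\,\exp\Big(-C\rho k^{-2\alpha}\frac{\E w^2}{\E w}\Big)
\ge ck^{-2\alpha}n^2k^{-2d}.
\]
Summing over $Q,Q'$ gives $\MSE\ge ck^{-2\alpha}\ge c(n^2\rho)^{-\alpha/(\alpha+d)}$. \qed

\end{document}
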